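\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\ev}{ev}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
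\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bm}[1]{\begin{bmatrix}#1\end{bmatrix}}

\title{Dissipation Ranks of Port-Hamiltonian Realizations of\\ Nonminimal Linear Time Invariant Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Port-Hamiltonian realizations with positive definite Hamiltonian are studied for real linear time-invariant state-space systems with as many inputs as outputs. Necessary and sufficient conditions are derived for the existence of a realization whose dissipation matrix has a prescribed rank. No assumption on stability, controllability, observability or the feedthrough term is made. When realizations exist, the attainable ranks form an interval, and both ends are expressed through the Jordan chains of an even matrix pencil. The lower end can exceed the classical bound given by the transfer function. When the feedthrough term has a positive definite symmetric part, this yields an exact test for the existence of a positive definite solution of the positive real Riccati equation. For stabilizable and detectable passive systems, the number of unobservable states that must be removed to reach a smaller rank is determined as well.
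\end{abstract}

\noindent{\bf Keywords:} port-Hamiltonian system, passivity, nonminimal realization, dissipation rank, Kalman-Yakubovich-Popov inequality, Riccati equation, even pencil.

\noindent{\bf AMS subject classification.} 93B17, 93B20, 15A22, 15A24.

\section{Introduction}\label{sec:intro}
A linear system that can be brought to port-Hamiltonian form usually has many such forms, and these differ in the number of channels through which energy is lost. We determine which numbers occur.

\subsection{Port-Hamiltonian systems and their dissipation rank}
In coordinates in which its Hamiltonian is $\frac12\zeta^\top\zeta$, a linear \emph{port-Hamiltonian (pH) system} reads
\begin{equation}\label{ph}
\begin{aligned}
\dot\zeta&=(J-R)\zeta+(F-P)\varphi,\\
\psi&=(F+P)^\top\zeta+(S+N)\varphi,
\end{aligned}
\qquad K=\bm{R&P\\P^\top&S}=K^\top\ge0,
\end{equation}
with $J=-J^\top$ and $N=-N^\top$. The dissipated power is the value of the quadratic form $K$ at $(\zeta,\varphi)$. We call $K$ the \emph{dissipation matrix} and $\rank K$ the \emph{dissipation rank}. It is the least number of squares needed to write the dissipated power. In network terms, it is the number of resistors that must be attached to a lossless system to obtain \eqref{ph}.

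\subsection{Transformation of a general system to pH form}
Consider the system
\begin{equation}\label{sys}
\dot x=Ax+Bu,\qquad y=Cx+Du,
\end{equation}
with $A\in\R^{n\times n}$, $B,C^\top\in\R^{n\times m}$, $D\in\R^{m\times m}$ and transfer function $G(s)=D+C(sI-A)^{-1}B$. As in \cite{BMX}, a \emph{pH realization} of \eqref{sys} is a system \eqref{ph} obtained by setting $\zeta=Tx$, $u=V\varphi$, $\psi=V^\top y$ with invertible real $T$ and $V$. In particular, all states are retained. With $Q=T^\top T$ one has
\[
2K=\diag(T^{-1},V)^\top\,W(Q)\,\diag(T^{-1},V),
\]
where $W(Q)$ is the matrix in the \emph{Kalman-Yakubovich-Popov (KYP) inequality}
\begin{equation}\label{kyp}
W(Q):=\bm{-A^\top Q-QA&C^\top-QB\\C-B^\top Q&D+D^\top}\ge0 .
\end{equation}
Hence a pH realization of dissipation rank $r$ exists exactly when \eqref{kyp} has a solution $Q>0$ with $\rank W(Q)=r$.

Solutions of \eqref{kyp} are always real and symmetric. We write $\C_-$ and $\C_+$ for the open left and right half planes, and $(x,u)$ for a stacked column vector. Matrices may be void. Real subspaces are complexified without mention when they are combined with complex ones. With $M=[A\ \ B]$ and $E=[I_n\ \ 0]$ we have, for complex $\xi=(x,u)$,
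\begin{equation}\label{form}
\xi^*W(Q)\xi=2\re u^*(Cx+Du)-2\re\,(E\xi)^*QM\xi .
\end{equation}

\section{Passive systems and ranks of pH realizations}\label{sec:known}
We first recall what is known for minimal systems, and then describe what changes without minimality.

\subsection{Minimal systems}
The function $G$ is \emph{positive real} if it has no pole in $\C_+$ and $G(s)+G(s)^*\ge0$ there. We use the following form of the positive real lemma.

\begin{theorem}[\cite{AV,Wil}]\label{thm:prl}
If \eqref{sys} is controllable and observable and $G$ is positive real, then \eqref{kyp} has a solution $Q>0$.
\end{theorem}

Let $\rho$ be the normal rank of $G(s)+G(-s)^\top$, that is, its rank over the rational functions. It is a classical fact of network synthesis that, under the assumptions of Theorem~\ref{thm:prl}, the least dissipation rank is $\rho$; see \cite{AV}.

\subsection{Nonminimal systems}
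Hughes \cite[Theorem 13]{Hug} characterized, with no assumptions on \eqref{sys}, when \eqref{kyp} has a solution $Q\ge0$. He also showed that the rank $\rho$ is then attained by some $Q\ge0$. For an unobservable system this $Q$ may be singular, in which case it gives no pH realization in the above sense. The difference between the two notions is studied in \cite{CGH}; see also \cite{CM} for controllable and observable descriptor systems.

The main theorem of Beattie, Mehrmann and Xu \cite[Section 3.2]{BMX} characterizes the existence of a solution $Q>0$ for nonminimal systems with $A$ stable and $D+D^\top>0$. They treat singular $D+D^\top$ by a recursion that goes back to \cite{WWS}. Their construction secures definiteness by adding dissipation, of full rank on the asymptotically stable uncontrollable part. It does not say how much dissipation is needed.

The work closest to this question is that of Mehrmann and Xu \cite[Section 2.2]{MX}, which concerns the Riccati equation, that is, the case $D+D^\top>0$ and $r=m$. They reduce the existence of a definite solution to the search for an auxiliary Riccati solution for which a Sylvester equation is consistent and leads to a controllable pair. They also show by example that the inequality can have a definite solution when the equation has none. The following example indicates what an explicit answer has to take into account.

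\begin{example}\label{ex:first}
Let $A=\diag(-1,-\beta)$ with $\beta>0$, $B=[1\ \ 0]^\top$, $C=[4\ \ 0]$ and $D=\frac12$. Then
\[
Q=\bm{q_1&q_2\\q_2&q_3}\quad\text{gives}\quad
W(Q)=\bm{2q_1&(1+\beta)q_2&4-q_1\\(1+\beta)q_2&2\beta q_3&-q_2\\4-q_1&-q_2&1}.
\]
The choice $Q=\diag(2,1)$ gives rank two. Rank one means $q_1\in\{2,8\}$, $(5+\beta-q_1)q_2=0$ and $2\beta q_3=q_2^2$. For $Q>0$ this forces $\beta=3$, and then $(q_1,q_2,q_3)=(8,6,6)$ is a definite solution. So the decoupled state needs a resistor of its own, unless $-\beta$ is a zero of $G(s)+G(-s)=(9-s^2)/(1-s^2)$.
\end{example}

Our main result, Theorem~\ref{thm:main}, applies to every system \eqref{sys}. It gives three conditions for the existence of a pH realization, and shows that under these conditions the dissipation ranks are precisely the integers $r$ with
\[
\rho+\max\Bigl\{0,\ \max_{\lambda\in\C_-,\,k\ge1}\bigl(o_k(\lambda)+c_k(\lambda)-h_k(\lambda)\bigr)\Bigr\}\ \le\ r\ \le\ \rho+\nu .
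\]
Here $\nu$ is the number of eigenvalues in $\C_-$ of the even pencil of the system, and $h_k(\lambda)$ is the number of its Jordan blocks of size at least $k$ at $\lambda$. The numbers $o_k(\lambda)$ and $c_k(\lambda)$ count the unobservable right eigenvectors and the uncontrollable left eigenvectors of $A$ that start a chain of length $k$ of this pencil.

The three existence conditions are state-space counterparts of the conditions in \cite{Hug} and their duals. The contribution of this paper is the determination of the ranks, together with two related results. Corollary~\ref{cor:are} answers the question of \cite[Section 2.2]{MX} in terms of the given matrices. Theorem~\ref{thm:kernel} gives, for stabilizable and detectable passive systems, the least nullity of $Q$ that is compatible with a bound on $\rank W(Q)$.

Section~\ref{sec:kyp} parametrizes the solutions of \eqref{kyp} and thereby turns the rank question into one about invariant subspaces. Section~\ref{sec:rank} solves that problem and derives the main results. Examples and computational remarks follow in Section~\ref{sec:ex}.

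\section{Solution of the KYP inequality}\label{sec:kyp}

\subsection{Invariants of the even pencil}
For a matrix pencil $\cA(s)$, a point $\lambda\in\C$ and $k\in\{1,2,\dots,\infty\}$, put
\[
\cV_k(\cA,\lambda)=\bigl\{v(\lambda):\ v\text{ rational without pole at }\lambda,\ \ \cA(s)v(s)=O((s-\lambda)^k)\bigr\}.
\]
For $k=\infty$ the condition means $\cA v=0$. This space does not change if $\cA$ is multiplied from the left by a polynomial matrix that has full column rank at $\lambda$. By the Smith form, $\dim\cV_k-\dim\cV_\infty$ is the number of Jordan blocks of $\cA$ at $\lambda$ of size at least $k$. For a square matrix $Z$ and finite $k$, comparing Taylor coefficients gives
\begin{equation}\label{chains}
\cV_k(Z-sI,\lambda)=\ker(Z-\lambda I)\cap\im(Z-\lambda I)^{k-1},\qquad \cV_\infty(Z-sI,\lambda)=\{0\}.
\end{equation}

The \emph{even pencil} of \eqref{sys}, see \cite{BMX,Reis}, is
\[
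\cE(s)=\bm{0&A-sI&B\\A^\top+sI&0&C^\top\\B^\top&C&D+D^\top}=\cE(-s)^\top .
\]
The Schur complement of its leading $2n\times2n$ block is $G(s)+G(-s)^\top$, so its normal rank is $2n+\rho$. Let
\[
\cO(\lambda)=\ker\bm{A-\lambda I\\C},\qquad \cC(\lambda)=\ker\bm{A^\top-\lambda I\\B^\top}.
\]
The system is \emph{detectable}, respectively \emph{stabilizable}, if $\cO(\lambda)=\{0\}$, respectively $\cC(\lambda)=\{0\}$, whenever $\re\lambda\ge0$. Note that $x\in\cO(\lambda)$ is equivalent to $\cE(\lambda)(0,x,0)=0$, and that $p\in\cC(\lambda)$ is equivalent to $\cE(\lambda)^\top(p,0,0)=0$. For $\lambda\in\C_-$ define
\begin{align*}
h_k(\lambda)&=\dim\cV_k(\cE,\lambda)-\dim\cV_\infty(\cE,\lambda),\\
o_k(\lambda)&=\dim\{x\in\cO(\lambda):(0,x,0)\in\cV_k(\cE,\lambda)\},\\
c_k(\lambda)&=\dim\{p\in\cC(\lambda):(p,0,0)\in\cV_k(\cE^\top,\lambda)\}.
\end{align*}
With $\lambda$ running through $\C_-$ and $k$ through the positive integers, set
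\begin{equation}\label{delta}
\nu=\sum_{\lambda,k}h_k(\lambda),\qquad
\delta=\max\Bigl\{0,\ \max_{\lambda,k}\bigl(o_k(\lambda)+c_k(\lambda)-h_k(\lambda)\bigr)\Bigr\}.
\end{equation}
A change of state basis acts on $\cE$ by a block diagonal congruence and preserves all these numbers. We will use the following conditions.
\begin{itemize}
\item[(a)] $G$ is positive real.
\item[(b)] For $\re\lambda>0$ one has $\cO(\lambda)=\cC(\lambda)=\{0\}$. For $\re\lambda=0$ the pairing $p^\top x$ on $\cC(\lambda)\times\cO(\lambda)$ is nondegenerate in both arguments.
\item[(c)] For $\re\lambda<0$ one has $o_\infty(\lambda)=c_\infty(\lambda)=0$.
\end{itemize}

\subsection{Hidden modes on the imaginary axis}
The first step removes a part of the system that never dissipates.

\begin{lemma}\label{lem:split}
If \eqref{kyp} has a solution $Q>0$, then {\rm(a)} and {\rm(b)} hold. If {\rm(b)} holds, then in a suitable real basis
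\[
A=\diag(A_0,A_1),\qquad B=\bm{0\\B_1},\qquad C=[0\ \ C_1],
\]
where $A_0=-A_0^\top$ and the subsystem $(A_1,B_1,C_1,D)$ is stabilizable and detectable. This subsystem has the same $G$, $h_k$, $o_k$ and $c_k$ as \eqref{sys}. If $W_1$ denotes its KYP matrix, then the solutions of \eqref{kyp} are the matrices $Q=\diag(Q_0,Q_1)$ with $Q_0A_0=A_0Q_0$ and $W_1(Q_1)\ge0$. They satisfy $\rank W(Q)=\rank W_1(Q_1)$.
\end{lemma}

\begin{proof}
Let $Q$ be any solution, $x\in\cO(\lambda)$ and $\xi=(x,0)$. By \eqref{form},
\begin{equation}\label{hid1}
0\le\xi^*W(Q)\xi=-2\re\lambda\;x^*Qx .
\end{equation}
If $\re\lambda=0$, then $W(Q)\xi=0$, that is, $A^\top Qx=-\lambda Qx$ and $B^\top Qx=0$. Thus
\begin{equation}\label{hid2}
Q\bar x\in\cC(\lambda)\qquad\text{for }x\in\cO(\lambda),\ \re\lambda=0 .
\end{equation}

Now let $Q>0$. Then $A$ has no eigenvalue in $\C_+$, and \eqref{form} with $x=(sI-A)^{-1}Bu$ gives $\re u^*G(s)u\ge\re s\;x^*Qx\ge0$ for $s\in\C_+$. This is (a). By \eqref{hid1}, $\cO(\lambda)=\{0\}$ on $\C_+$. By \eqref{hid2}, no nonzero $x\in\cO(\lambda)$ with $\re\lambda=0$ is annihilated by $\cC(\lambda)$. A congruence with $\diag(Q^{-1},-I)$ shows that $Q^{-1}$ solves the KYP inequality of $(A^\top,C^\top,B^\top,D^\top)$. This interchanges $\cO$ and $\cC$ and gives the other half of (b).

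Assume (b). Let $\cX_0$ be the sum of the spaces $\cO(\lambda)$ with $\re\lambda=0$, and let $\cX_1$ be the annihilator of the sum of the corresponding $\cC(\lambda)$. Left and right eigenvectors for different eigenvalues annihilate each other, so (b) gives $\C^n=\cX_0\oplus\cX_1$. Both spaces are invariant under $A$ and under conjugation, and $\cX_0\subset\ker C$, $\im B\subset\cX_1$. On $\cX_0$ the matrix $A$ is diagonalizable with imaginary spectrum, hence skew-symmetric in some real basis. This gives the stated form.

In this basis all vectors in $\cO(\lambda)$ and $\cC(\lambda)$ with $\re\lambda\ge0$ have zero second component. So the subsystem is detectable and stabilizable, and by \eqref{hid2} every solution is block diagonal. The relation $W(Q)(x,0)=0$ for $x\in\cX_0$ gives $A_0^\top Q_0+Q_0A_0=0$. For block diagonal $Q$ with this property, $W(Q)=\diag(0,W_1(Q_1))$. Finally, $\cE$ is the direct sum of the even pencil of the subsystem and a pencil that is invertible on $\C_-$.
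\end{proof}

\subsection{Existence of solutions}
In the rest of this section, \emph{the system is stabilizable and detectable and satisfies} (a). Its unobservable subspace is denoted by $\cN$. The next lemma collects familiar properties of the available storage, compare \cite{Hug,Wil}. We prove it in the form in which it is needed.

\begin{lemma}\label{lem:outer}
Suppose that \eqref{kyp} is solvable. Then all solutions are positive semidefinite, and there is a solution $Q_-$ with $\ker Q_-=\cN$ and $W(Q_-)=\Lambda^\top\Lambda$, where $\Lambda\in\R^{\rho\times(n+m)}$ and
\[
\cP(s)=\bm{M-sE\\\Lambda}
\]
has full row rank for all $s\in\C_+$. Moreover, $\Lambda(x,0)=0$ for $x\in\cN$.
\end{lemma}

\begin{proof}
By (a), $I+D$ is invertible and $\|(I+G(s))^{-1}\|\le1$ on $\C_+$. So $(I+G)^{-1}$ has all its poles in $\C_-$. It has a stabilizable and detectable realization with state matrix $A_c=A-B(I+D)^{-1}C$, whence $A_c$ is asymptotically stable. Inserting $u=-(I+D)^{-1}Cx$, for which $Cx+Du=-u$, into \eqref{form} gives $A_c^\top Q+QA_c\le0$. Hence every solution satisfies $Q\ge0$.

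The solution set is closed, so it contains a matrix $Q_-$ of least trace. Write $W(Q_-)=\Lambda^\top\Lambda$ with $\Lambda$ of full row rank. Suppose that $(p,b)^\top\cP(\lambda)=0$ with $(p,b)\ne0$ and $\lambda\in\C_+$. Then $p\neq0$. Put $\Delta=\re(\bar pp^\top)$. For real $\xi$, with $z=p^\top E\xi$ and $v=\Lambda\xi$,
\[
\xi^\top W(Q_--\varepsilon\Delta)\xi=\|v\|^2+2\varepsilon\re\bigl(\bar z(\lambda z-b^\top v)\bigr).
\]
This is nonnegative if $\varepsilon>0$ and $\varepsilon\|b\|^2\le2\re\lambda$, contradicting the choice of $Q_-$. So $\cP$ has full row rank on $\C_+$.

Define $0\le\widetilde Q\le Q_-$ by $x^\top\widetilde Qx=\min\{x'^\top Q_-x':x'\in x+\cN\}$. A minimizer $x'$ satisfies $\widetilde Qx=Q_-x'\perp\cN$. Since $A\cN\subset\cN\subset\ker C$, formula \eqref{form} shows that the value of $W(\widetilde Q)$ at $(x,u)$ equals that of $W(Q_-)$ at $(x',u)$. Thus $\widetilde Q$ is a solution, so $\widetilde Q=Q_-$ and $\cN\subset\ker Q_-$. Conversely, let $Q_-x=0$. Then \eqref{form} gives $\Lambda(x,0)=0$, hence $W(Q_-)(x,0)=0$, that is, $Q_-Ax=0$ and $Cx=0$. Therefore $\ker Q_-\subset\cN$.

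Finally, with $\cT=\bm{I&-Q_-E\\0&I}$ one has
\begin{equation}\label{fac}
\cE_-(s):=\cT^\top\cE(s)\cT=\bm{0&M-sE\\(M+sE)^\top&\Lambda^\top\Lambda}
=\bm{I&0\\0&\cP(-s)^\top}\bm{0&M-sE\\I&0\\0&\Lambda}.
\end{equation}
The first factor has full column rank on $\C_-$, and the second has normal rank $2n+\rank\Lambda$. Hence $\rank\Lambda=\rho$.
\end{proof}

For later use we note that \eqref{fac} gives
\begin{equation}\label{facT}
\cE_-(s)^\top\bm{p\\\eta}=\bm{(M+sE)\eta\\\cP(s)^\top(p,\Lambda\eta)} .
\end{equation}
In the next lemma the hypothesis on $c_\infty$ plays the role of the third condition in Hughes' definition of a positive-real pair \cite[Definition 7]{Hug}.

\begin{lemma}\label{lem:exist}
If $c_\infty(\lambda)=0$ for all $\lambda\in\C_-$, then \eqref{kyp} is solvable.
\end{lemma}

\begin{proof}
Choose a basis in which
\[
A=\bm{A_1&A_{12}\\0&A_2},\qquad B=\bm{B_1\\0},\qquad C=[C_1\ \ C_2],
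\]
with $(A_1,B_1)$ controllable. Then $A_2$ is asymptotically stable. The system $(A_1,B_1,C_1,D)$ is detectable and has transfer function $G$. Its KYP inequality is solvable: apply Theorem~\ref{thm:prl} to its quotient by the unobservable subspace and pull the solution back. Let $Q_1,\Lambda_1,\cP_1$ be the objects that Lemma~\ref{lem:outer} provides for it, and let $M_1=[A_1\ \ B_1]$, $E_1=[I\ \ 0]$.

For $Q=\bm{Q_1&Q_{21}^\top\\Q_{21}&Q_2}$, and with the variables ordered as $((x_1,u),x_2)$, the blocks of $W(Q)$ are $W_{11}=\Lambda_1^\top\Lambda_1$ and
\begin{align*}
W_{21}&=\Xi-Q_{21}M_1-A_2^\top Q_{21}E_1,\qquad \Xi:=[-A_{12}^\top Q_1\ \ C_2^\top],\\
W_{22}&=-A_2^\top Q_2-Q_2A_2-A_{12}^\top Q_{21}^\top-Q_{21}A_{12}.
\end{align*}
It suffices to find $Q_{21}$ and $L$ with $W_{21}=L^\top\Lambda_1$. The Lyapunov equation $W_{22}=L^\top L$ then determines $Q_2$, and $W(Q)=[\Lambda_1\ \ L]^\top[\Lambda_1\ \ L]$.

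Let $n_j$ be the size of $A_j$, and let $\cR$ be the ring of real rational functions without poles in $\C_-$. Make $\R^{n_2}$ an $\cR$-module by letting $f$ act as $f(A_2^\top)$. Let $\ev:\cR^{n_2}\to\R^{n_2}$ be the $\cR$-linear map that fixes constant vectors. It vanishes on $(sI-A_2^\top)\cR^{n_2}$. We claim that
\begin{equation}\label{claim}
\ev(\Xi\eta)=0\qquad\text{if }\eta=(x_1,u)\in\cR^{n_1+m}\text{ and }\cP_1(-s)\eta=0 .
\end{equation}
Put $p_1=-Q_1x_1$ and $p_2=(sI-A_2^\top)^{-1}\Xi\eta$. Then $\cE(s)^\top(p_1,p_2,x_1,0,u)=0$. Indeed, the rows that belong to the controllable part vanish by \eqref{facT}, and the only other nontrivial block row is $\Xi\eta+(A_2^\top-sI)p_2=0$. Suppose that $p_2$ has a pole of order $j$ at $\lambda\in\C_-$. Multiplying the null vector by $(s-\lambda)^j$ and evaluating at $\lambda$ gives a nonzero vector $(p,0,0)\in\cV_\infty(\cE^\top,\lambda)$, contrary to the hypothesis. So $p_2\in\cR^{n_2}$, which proves \eqref{claim}.

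The pencil $\cP_1(-s)$ has full row rank on $\C_-$. By its Smith form it maps $\cR^{n_1+m}$ onto $\cR^{n_1+\rho}$. By \eqref{claim} there is therefore an $\cR$-linear map $\gamma:\cR^{n_1+\rho}\to\R^{n_2}$ with $\ev(\Xi\eta)=\gamma(\cP_1(-s)\eta)$ for all $\eta$. Let $[Q_{21}\ \ L^\top]$ be the matrix of $\gamma$ on constant vectors. Taking $\eta$ constant yields $\Xi=Q_{21}M_1+L^\top\Lambda_1+A_2^\top Q_{21}E_1$, as required.
\end{proof}

\subsection{Parametrization of the solutions}\label{sec:param}
Assume from now on also that \eqref{kyp} is solvable. The pencil $\cP$ has full normal row rank. Its real Kronecker form \cite{Gan} therefore provides real invertible matrices $U_l$, $U_r$ with
\begin{equation}\label{kron}
U_l\cP(s)U_r=\diag\bigl(Z-sI,\ \cP_0(s)\bigr),
\end{equation}
where $Z$ is asymptotically stable and $\cP_0$ has full row rank on $\C_-$. Let $[\Pi\ \ {-\Gamma}]$ be the first block row of $U_l$, where $\Pi$ has $n$ columns. Comparing coefficients in the first block row of \eqref{kron} gives
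\begin{equation}\label{pi}
\Pi E=[I\ \ 0]\,U_r^{-1},\qquad \Pi M=Z\Pi E+\Gamma\Lambda .
\end{equation}
Thus $\Pi$ has full row rank. By Lemma~\ref{lem:outer}, $\Pi Ax=Z\Pi x$ for $x\in\cN$, so that
\[
\cM:=\Pi\cN
\]
is $Z$-invariant. The invariants of the even pencil can be read off from $Z$, $\Gamma$ and $\Pi$.

\begin{lemma}\label{lem:inv}
The matrix $Z$ has size $\nu$. For $\lambda\in\C_-$ and $1\le k\le\infty$, with $\cS_k=\cV_k(Z-sI,\lambda)$,
\begin{gather*}
h_k(\lambda)=\dim\cS_k,\qquad o_k(\lambda)=\dim\{x\in\cO(\lambda):\Pi x\in\cS_k\},\\
c_k(\lambda)=\dim\bigl(\cV_k(Z^\top-sI,\lambda)\cap\ker\Gamma^\top\bigr).
\end{gather*}
Condition {\rm(c)} holds if and only if $\cN\cap\ker\Pi=\{0\}$, and then $o_k(\lambda)=\dim(\cM\cap\cS_k)$.
\end{lemma}

\begin{proof}
By \eqref{fac}, $\cV_k(\cE_-,\lambda)=\{0\}\times\cV_k(\cP,\lambda)$. Since $\cP_0(\lambda)$ has full row rank, $\cV_k(\cP_0,\lambda)=\ker\cP_0(\lambda)$ and $\cV_k(\cP_0^\top,\lambda)=\{0\}$ for all $k\le\infty$. So \eqref{kron} and \eqref{pi} give
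\begin{align*}
\cV_k(\cP,\lambda)&=U_r\bigl(\cS_k\times\ker\cP_0(\lambda)\bigr)=\{\xi\in\ker\cP(\lambda):\Pi E\xi\in\cS_k\},\\
\cV_k(\cP^\top,\lambda)&=\{(\Pi^\top a,-\Gamma^\top a):a\in\cV_k(Z^\top-sI,\lambda)\}.
\end{align*}
The first line gives $h_k$, and hence the size of $Z$. For $x\in\cO(\lambda)\subset\cN$ the vector $(0,x,0)$ is fixed by $\cT$, and $(x,0)\in\ker\cP(\lambda)$. This gives $o_k$.

The vectors $(p_0,0,0)$ are also fixed by $\cT$. If such a vector lies in $\cV_k(\cE_-^\top,\lambda)$, then $(p_0,0)\in\cV_k(\cP^\top,\lambda)$ by \eqref{facT}. Conversely, let $\cP^\top(p,b)=O((s-\lambda)^k)$ with $p(\lambda)=p_0$ and $b(\lambda)=0$. The pencil $\cP(-s)$ has a rational right inverse without pole at $\lambda$. Applying it to $(0,b)$ gives $\eta$ with $(M+sE)\eta=0$, $\Lambda\eta=b$ and $\eta(\lambda)=0$. By \eqref{facT}, $(p_0,0,0)\in\cV_k(\cE_-^\top,\lambda)$. As $\Pi^\top$ is injective, the formula for $c_k$ follows.

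In particular, $c_\infty(\lambda)=0$ and $o_\infty(\lambda)=\dim(\cO(\lambda)\cap\ker\Pi)$. The space $\cN\cap\ker\Pi$ is $A$-invariant. If it is nonzero, it contains an eigenvector, whose eigenvalue lies in $\C_-$ by detectability. This proves the equivalence. If $\cN\cap\ker\Pi=\{0\}$, then $\Pi$ is an isomorphism from $\cN$ to $\cM$ that intertwines $A$ and $Z$, which gives the last formula.
\end{proof}

For each $Z$-invariant subspace $\cK\subset\R^\nu$ fix a matrix $\Omega_\cK$ of full row rank with kernel $\cK$, and define $Z_\cK$ and $\Gamma_\cK$ by $Z_\cK\Omega_\cK=\Omega_\cK Z$ and $\Gamma_\cK=\Omega_\cK\Gamma$. The idea of inverting the difference of two solutions to obtain a Lyapunov equation on an invariant subspace or quotient is well established for Riccati inequalities; see Scherer \cite{Sch} and Ferrante and Pavon \cite{FP}, and \cite{LMP} for the link with zeros of spectral factors. The following version allows singular $D+D^\top$ and keeps track of ranks and kernels.

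\begin{theorem}\label{thm:param}
Let \eqref{sys} be stabilizable and detectable, let {\rm(a)} hold, and let \eqref{kyp} be solvable. Consider the pairs $(\cK,\Theta)$ in which $\cK$ is $Z$-invariant, $\Theta\ge0$ has size $\nu-\dim\cK$, and $(Z_\cK,[\Gamma_\cK\ \ \Theta])$ is controllable. The formulas
\begin{equation}\label{param}
Z_\cK X+XZ_\cK^\top+\Gamma_\cK\Gamma_\cK^\top+\Theta=0,\qquad Q=Q_-+\Pi^\top\Omega_\cK^\top X^{-1}\Omega_\cK\Pi
\end{equation}
define a bijection from these pairs onto the solutions of \eqref{kyp}. Moreover,
\[
\rank W(Q)=\rho+\rank\Theta,\qquad \ker Q=\{x\in\cN:\Pi x\in\cK\}.
\]
\end{theorem}

\begin{proof}
Any symmetric $Q$ can be written as $Q=Q_-+Y^\top X^{-1}Y$ with $Y$ of full row rank and $X$ symmetric and invertible. Then
\[
W(Q)=\Lambda^\top\Lambda-E^\top Y^\top X^{-1}YM-M^\top Y^\top X^{-1}YE .
\]
Suppose first that there are matrices $Z'$, $\Gamma'$ with
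\begin{equation}\label{rel}
YM=Z'YE+\Gamma'\Lambda .
\end{equation}
Then
\[
\bm{Y&-\Gamma'\\0&I}\cP(s)=\bm{Z'-sI&0\\0&I}\bm{YE\\\Lambda}.
\]
The left side has full row rank on $\C_+$. So $Z'$ has no eigenvalue in $\C_+$, and the last factor has full row rank. Furthermore,
\[
W(Q)=\bm{YE\\\Lambda}^\top\bm{-X^{-1}Z'-Z'^\top X^{-1}&-X^{-1}\Gamma'\\-\Gamma'^\top X^{-1}&I_\rho}\bm{YE\\\Lambda}.
\]
The Schur complement of $I_\rho$ is $X^{-1}\Theta X^{-1}$, where $\Theta=-Z'X-XZ'^\top-\Gamma'\Gamma'^\top$. Hence $\rank W(Q)=\rho+\rank\Theta$, and $W(Q)\ge0$ if and only if $\Theta\ge0$.

For a pair $(\cK,\Theta)$ as in the statement, the matrix $X$ in \eqref{param} is positive definite. By \eqref{pi}, relation \eqref{rel} holds with $Y=\Omega_\cK\Pi$, $Z'=Z_\cK$ and $\Gamma'=\Gamma_\cK$. So $Q$ is a solution with the stated rank, and $\ker Q=\ker Q_-\cap\ker\Omega_\cK\Pi$ is the stated kernel. Since $\Pi$ is surjective, $Q$ determines first $\cK$, and then $X$ and $\Theta$.

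Conversely, let $Q$ be a solution. If $YE\xi=0$ and $\Lambda\xi=0$, then $\xi^\top W(Q)\xi=0$. Hence $0=W(Q)\xi=-E^\top Y^\top X^{-1}YM\xi$, and so $YM\xi=0$. This proves \eqref{rel} for some $Z'$, $\Gamma'$, and we obtain $\Theta\ge0$. If $w^*Z'=i\omega w^*$ with $\omega$ real, then $0\le w^*\Theta w=-\|\Gamma'^\top w\|^2$. Thus $w^*Y(M-i\omega E)=0$, and $w=0$ by stabilizability. So $Z'$ is asymptotically stable. The Lyapunov equation now gives $X\ge0$. As $X$ is invertible, $X>0$ and $(Z',[\Gamma'\ \ \Theta])$ is controllable.

Write $[Y\ \ {-\Gamma'}]=[\Omega\ \ \Omega']\,U_l$ and $YEU_r=[Y_1\ \ Y_2]$. By \eqref{kron} and \eqref{rel},
\[
\Omega(Z-sI)=(Z'-sI)Y_1,\qquad \Omega'\cP_0(s)=(Z'-sI)Y_2 .
\]
The first identity gives $\Omega Z=Z'\Omega$. Since $\cP_0$ has an analytic right inverse near each point of $\C_-$, the second shows that $(Z'-sI)^{-1}\Omega'$ has no pole in $\C_-$. It has no other poles and vanishes at infinity, so $\Omega'=0$. Therefore $Y=\Omega\Pi$ and $\Gamma'=\Omega\Gamma$, the matrix $\Omega$ has full row rank, and $\cK=\ker\Omega$ is $Z$-invariant. A change of basis in the range of $Y$ makes $\Omega=\Omega_\cK$.
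\end{proof}

Together with Lemma~\ref{lem:split}, this describes all positive definite solutions of \eqref{kyp}, for every system \eqref{sys}.

\section{Construction of pH realizations with prescribed dissipation rank}\label{sec:rank}
In Theorem~\ref{thm:param} a large subspace $\cK$ permits a small rank of $\Theta$, but $Q$ becomes singular as soon as $\cK$ meets $\cM$. To make the first effect precise, let
\[
g(\cK)=\max_{\lambda\in\C}\ \codim\bigl(\cK+\im\Gamma+\im(Z-\lambda I)\bigr).
\]

\begin{lemma}\label{lem:hautus}
For a given $\cK$, there is a pair $(\cK,\Theta)$ as in Theorem~\ref{thm:param} with $\rank\Theta=q$ if and only if $g(\cK)\le q\le\nu-\dim\cK$.
\end{lemma}

\begin{proof}
The number $g(\cK)$ is the largest row rank deficiency of $[Z_\cK-\lambda I\ \ \Gamma_\cK]$, so necessity follows from the Hautus test. Conversely, seek $\Theta=LL^\top$, where $L$ has $q$ columns. We need $L$ to have full column rank, and $[Z_\cK-\lambda I\ \ \Gamma_\cK\ \ L]$ to have full row rank at each eigenvalue of $Z_\cK$. Each of these finitely many conditions holds outside the zero set of a nonzero polynomial in the entries of $L$. Hence some real $L$ satisfies them all.
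\end{proof}

\subsection{An extremal problem for invariant subspaces}
We optimize $\cK$ for one eigenvalue at a time. In this subsection all spaces are finite dimensional over $\R$ or over $\C$, the operator $t$ is nilpotent, and $\langle v_1,\dots,v_d\rangle$ is the smallest $t$-invariant subspace containing $v_1,\dots,v_d$.

For $t=0$ the next lemma is Rado's theorem on independent representatives of subspaces \cite{Rado}, and the proof imitates the usual deletion argument for that theorem. It is also related to valuated matroid intersection \cite{Mur}.

\begin{lemma}\label{lem:rado}
For $t$-invariant subspaces $\cY_1,\dots,\cY_d$,
\[
\max_{v_i\in\cY_i}\dim\langle v_1,\dots,v_d\rangle=\min_{a\in\mathbb N_0^d}f(a),\qquad f(a):=\sum_ia_i+\dim\sum_it^{a_i}\cY_i .
\]
\end{lemma}

\begin{proof}
The space $\langle v_1,\dots,v_d\rangle$ lies in the span of $\sum_it^{a_i}\cY_i$ and the vectors $t^jv_i$ with $j<a_i$. This gives ``$\le$''.

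Let $\mu=\min f$. Replace the $\cY_i$ by smaller invariant subspaces as long as the property $\min f\ge\mu$ is preserved. We claim that at the end $\dim\cY_i/t\cY_i\le1$ for all $i$. Then $\cY_i=\langle v_i\rangle$ for some $v_i$, and $\dim\langle v_1,\dots,v_d\rangle=f(0)\ge\mu$.

Suppose that the claim fails for $i=1$. Then infinitely many hyperplanes of $\cY_1$ contain $t\cY_1$, and all of them are invariant. For each one, the function $f$ formed with it in place of $\cY_1$ is less than $\mu$ at some $a$. Only finitely many $a$ satisfy $\sum a_i<\mu$, so two distinct hyperplanes $\cY'$, $\cY''$, with functions $f'$, $f''$, share the same $a$. Put $\cW=\sum_{i\ge2}t^{a_i}\cY_i$. The spaces $t^{a_1}\cY'+\cW$ and $t^{a_1}\cY''+\cW$ have the sum $t^{a_1}\cY_1+\cW$, and their intersection contains $t^{a_1+1}\cY_1+\cW$. With $e_1=(1,0,\dots,0)$ this gives the contradiction
\[
2\mu-2\ge f'(a)+f''(a)\ge f(a)+f(a+e_1)-1\ge2\mu-1 .\qedhere
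\]
\end{proof}

\begin{lemma}\label{lem:ext}
Let $t$ be nilpotent on $\cZ$, let $\cM$ be an invariant subspace, and let $\cU$ be a subspace containing $\im t$. For $k\ge1$ put
\[
\cS_k=\ker t\cap\im t^{k-1},\quad h_k=\dim\cS_k,\quad o_k=\dim(\cM\cap\cS_k),\quad c_k=\codim(\cU+\ker t^{k-1}).
\]
For an integer $q\ge0$ define $k_1\ge\dots\ge k_d\ge1$ by $\#\{i:k_i\ge k\}=\max\{c_k-q,0\}$. Call an invariant subspace $\cK$ \emph{admissible} if $\codim(\cK+\cU)\le q$.
\begin{itemize}
\item[\rm(i)] There is an admissible $\cK$ with $\cK\cap\cM=\{0\}$ if and only if $o_k+c_k-h_k\le q$ for all $k$.
\item[\rm(ii)] The least value of $\dim(\cK\cap\cM)$ over all admissible $\cK$ is
\begin{equation}\label{kappa}
\kappa(q)=\max_{0\le a_i\le k_i}\Bigl[\ \sum_i(k_i-a_i)+\dim\cM-\dim\Bigl(\cM+\sum_it^{a_i}\ker t^{k_i}\Bigr)\Bigr].
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
We begin with two observations.

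First, \emph{on an admissible $\cK$ the operator $t$ has at least $c_k-q$ Jordan blocks of size at least $k$.} Indeed, the number of these blocks is the dimension of $\cK/(t\cK+\cK\cap\ker t^{k-1})$. This space maps onto the image of $\cK$ in $\cZ/(\cU+\ker t^{k-1})$, which has dimension at least $c_k-q$.

Second, let $\cD=\ker t^{k_1}\times\dots\times\ker t^{k_d}$, and let $\cD_0\subset\cD$ be the set of tuples $v=(v_1,\dots,v_d)$ that are linearly independent modulo $\cU$. \emph{The set $\cD_0$ is open and dense, and $\langle v\rangle$ is admissible for $v\in\cD_0$.} Admissibility follows from $\codim(\langle v\rangle+\cU)\le c_1-d\le q$. Since $\cD_0$ is defined by a full rank condition, it remains to show that it is not empty. Let $d>0$, so that $c_1=d+q$. At most $i-1$ of the $k_j$ exceed $k_i$, whence $c_{k_i+1}\le q+i-1$. The image of $\ker t^{k_i}$ in $\cZ/\cU$ therefore has dimension
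\[
c_1-c_{k_i+1}\ge d-i+1 .
\]
So $v_d,v_{d-1},\dots,v_1$ can be chosen in this order, each independent of the earlier ones modulo $\cU$.

(i) Let $\cK$ be admissible with $\cK\cap\cM=\{0\}$. By the first observation, $\ker t\cap t^{k-1}\cK$ has dimension at least $c_k-q$. It lies in $\cS_k$ and meets $\cM\cap\cS_k$ trivially. Hence $c_k-q\le h_k-o_k$.

Conversely, assume these inequalities. The space $t^{k_i-1}\ker t^{k_i}=\cS_{k_i}$ has dimension $h_{k_i}-o_{k_i}\ge c_{k_i}-q\ge i$ modulo $\cM$. Choosing $v_1,\dots,v_d$ in this order, we find $v\in\cD$ for which the vectors $t^{k_i-1}v_i$ are independent modulo $\cM$. This property is open, so it holds for some $v\in\cD_0$. The chains starting at the $v_i$ then form a Jordan basis of $\cK=\langle v\rangle$, and $\cK\cap\ker t$ is spanned by the vectors $t^{k_i-1}v_i$. Thus the invariant subspace $\cK\cap\cM$ meets $\ker t$ trivially, and so it is zero.

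(ii) Let $\mu$ be the largest dimension of the image of $\langle v\rangle$ in $\cZ/\cM$ for $v\in\cD$. Apply Lemma~\ref{lem:rado} to the images of the spaces $\ker t^{k_i}$ in $\cZ/\cM$. Values $a_i>k_i$ are not needed in the minimum, so $\kappa(q)=\sum k_i-\mu$.

By the first observation, the $i$th largest Jordan block of an admissible $\cK$ has size at least $k_i$. Hence $\cK$ contains a subspace $\langle v\rangle$ of dimension $\sum k_i$ with $v\in\cD$, and $\dim(\cK\cap\cM)\ge\sum k_i-\mu$. On the other hand, $\mu$ is attained on a nonempty open subset of $\cD$, hence at some $v\in\cD_0$. Since $\dim\langle v\rangle\le\sum k_i$, this admissible subspace meets $\cM$ in dimension at most $\sum k_i-\mu$.
\end{proof}

We apply Lemma~\ref{lem:ext} in the setting of Section~\ref{sec:param}. For an eigenvalue $\lambda$ of $Z$ let $\pi_\lambda$ be the spectral projection, and take
\begin{equation}\label{local}
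\cZ_\lambda=\im\pi_\lambda,\qquad t=(Z-\lambda I)|_{\cZ_\lambda},\qquad \cM_\lambda=\pi_\lambda\cM,\qquad \cU_\lambda=\im\pi_\lambda\Gamma+\im t .
\end{equation}
Denote the number \eqref{kappa} for these data by $\kappa_\lambda(q)$.

An invariant subspace $\cK$ is the direct sum of the spaces $\cK_\lambda=\pi_\lambda\cK$, and $g(\cK)\le q$ means that every $\cK_\lambda$ is admissible. Conversely, we may choose the $\cK_\lambda$ separately, working over $\R$ for real $\lambda$ and taking conjugate subspaces at conjugate eigenvalues. Their sum then comes from a real invariant subspace. Consequently
\begin{equation}\label{global}
\min\{\dim(\cK\cap\cM):\ \cK\subset\R^\nu\text{ invariant},\ g(\cK)\le q\}=\sum_\lambda\kappa_\lambda(q).
\end{equation}

By \eqref{chains}, the space $\cV_k(Z^\top-sI,\lambda)\cap\ker\Gamma^\top$ is the annihilator of
\[
\im(Z-\lambda I)+\ker(Z-\lambda I)^{k-1}+\im\Gamma .
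\]
So Lemma~\ref{lem:inv} shows that the numbers $h_k$ and $c_k$ of Lemma~\ref{lem:ext} for the data \eqref{local} are $h_k(\lambda)$ and $c_k(\lambda)$. Under (c) also $o_k=o_k(\lambda)$. Therefore, by Lemma~\ref{lem:ext}(i),
\begin{equation}\label{zero}
\text{under (c), the minimum in \eqref{global} is zero if and only if }q\ge\delta .
\end{equation}

\subsection{The attainable dissipation ranks}
We can now drop all standing assumptions and state the main result.

\begin{theorem}\label{thm:main}
Consider an arbitrary system \eqref{sys} and an integer $r$. Let $\rho$ be the normal rank of $G(s)+G(-s)^\top$, and let $\nu$ and $\delta$ be given by \eqref{delta}. The system has a pH realization of dissipation rank $r$, that is, \eqref{kyp} has a solution $Q>0$ with $\rank W(Q)=r$, if and only if the following conditions hold.
\begin{itemize}
\item[\rm(a)] $G$ is positive real.
\item[\rm(b)] $\cO(\lambda)=\cC(\lambda)=\{0\}$ for $\re\lambda>0$, and the pairing $p^\top x$ on $\cC(\lambda)\times\cO(\lambda)$ is nondegenerate in both arguments for $\re\lambda=0$.
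\item[\rm(c)] $o_\infty(\lambda)=c_\infty(\lambda)=0$ for $\re\lambda<0$.
\item[\rm(d)] $\rho+\delta\le r\le\rho+\nu$.
\end{itemize}
Under {\rm(a)--(c)} the range in {\rm(d)} is not empty.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:split}, conditions (a) and (b) are necessary. So we assume them. Since $Q_0=I$ is always possible in that lemma, we may also assume that the system is stabilizable and detectable.

Let $Q>0$ be a solution with $\rank W(Q)=r$, and let $(\cK,\Theta)$ be its pair in Theorem~\ref{thm:param}. From $\ker Q=\{0\}$ we get $\cN\cap\ker\Pi=\{0\}$ and $\cK\cap\cM=\{0\}$. The first relation is (c), by Lemma~\ref{lem:inv}. Put $q=\rank\Theta=r-\rho$. Lemma~\ref{lem:hautus} gives $g(\cK)\le q\le\nu$, and \eqref{zero} gives $q\ge\delta$. This is (d).

Conversely, assume (c). By Lemma~\ref{lem:exist} the inequality \eqref{kyp} is solvable, so Section~\ref{sec:param} applies. By Lemma~\ref{lem:inv}, $\cN\cap\ker\Pi=\{0\}$ and $o_k(\lambda),c_k(\lambda)\le h_k(\lambda)$. Hence $\delta\le\nu$.

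Let $\delta\le q\le\nu$. By \eqref{zero} there is a real invariant subspace $\cK_*$ with $\cK_*\cap\cM=\{0\}$ and $g(\cK_*)\le q$. Let $\cK$ be maximal among the real invariant subspaces of $\cK_*$ with $\nu-\dim\cK\ge q$; the zero subspace is one of these. We claim that $g(\cK)\le q$. This is clear if $\cK=\cK_*$. Otherwise let $\cK'$ be the invariant subspace generated by $\cK$ and one vector $v\in\cK_*\setminus\cK$. Modulo $\im(Z-\lambda I)$ the vectors $Z^jv$ are multiples of $v$. Together with the maximality of $\cK$ this gives
\[
g(\cK)\le g(\cK')+1\le\nu-\dim\cK'+1\le q .
\]
Lemma~\ref{lem:hautus} now provides a pair $(\cK,\Theta)$ with $\rank\Theta=q$. By Theorem~\ref{thm:param}, the matrix $Q\ge0$ in \eqref{param} solves \eqref{kyp}, has trivial kernel, and satisfies $\rank W(Q)=\rho+q$.
\end{proof}

\begin{remark}
Under (a)--(c), the inequalities $o_k,c_k\le h_k$ give
\[
\delta\le\max_{\lambda\in\C_-}\min\{\dim\cO(\lambda),\dim\cC(\lambda)\}.
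\]
So the classical rank $\rho$ is attained unless some eigenvalue in $\C_-$ is both uncontrollable and unobservable.
\end{remark}

\subsection{The case $D+D^\top>0$}
Let $\hat S=D+D^\top>0$ and $\hat A=A-B\hat S^{-1}C$, and put
\[
\Psi(Q)=\hat A^\top Q+Q\hat A+QB\hat S^{-1}B^\top Q+C^\top\hat S^{-1}C,\qquad
H=\bm{\hat A&B\hat S^{-1}B^\top\\-C^\top\hat S^{-1}C&-\hat A^\top}.
\]
This is the setting of the main theorem of \cite{BMX}, which decides whether $\Psi(Q)\le0$ for some $Q>0$. Theorem~\ref{thm:main} also gives all possible ranks of the residual.

\begin{corollary}\label{cor:are}
Let $D+D^\top>0$. Then $\nu$ is the number of eigenvalues of $H$ in $\C_-$, counted with multiplicity. For $\lambda\in\C_-$ and finite $k$, the number $h_k(\lambda)$ counts the Jordan blocks of $H$ at $\lambda$ of size at least $k$, and
\begin{align*}
o_k(\lambda)&=\dim\{x\in\cO(\lambda):(x,0)\in\im(H-\lambda I)^{k-1}\},\\
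c_k(\lambda)&=\dim\{p\in\cC(\lambda):(p,0)\in\im(H^\top-\lambda I)^{k-1}\}.
\end{align*}
There is a matrix $Q>0$ with $\Psi(Q)\le0$ and $\rank\Psi(Q)=q$ if and only if {\rm(a)} and {\rm(b)} hold and $\delta\le q\le\nu$. In particular, the Riccati equation $\Psi(Q)=0$ has a positive definite solution if and only if {\rm(a)} and {\rm(b)} hold and
\begin{equation}\label{test}
o_k(\lambda)+c_k(\lambda)\le h_k(\lambda)\qquad\text{for all }\lambda\in\C_-,\ k\ge1 .
\end{equation}
\end{corollary}

\begin{proof}
Block elimination with the pivot $\hat S$ is a constant congruence that transforms $\cE(s)$ into
\[
\diag\Bigl((H-sI)\bm{0&I\\-I&0},\ \hat S\Bigr).
\]
It fixes the vectors $(0,x,0)$ with $Cx=0$ and the vectors $(p,0,0)$ with $B^\top p=0$. The formulas now follow from \eqref{chains}. The pencil is regular, so $\rho=m$ and (c) holds. The Schur complement of $\hat S$ in $W(Q)$ is $-\Psi(Q)$, and Theorem~\ref{thm:main} applies with $r=m+q$.
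\end{proof}

\subsection{Ranks below $\rho+\delta$}
A rank between $\rho$ and $\rho+\delta-1$ requires a singular $Q$. Part (ii) of Lemma~\ref{lem:ext} tells us exactly how singular.

\begin{theorem}\label{thm:kernel}
Let \eqref{sys} be stabilizable and detectable, let {\rm(a)} hold, and let \eqref{kyp} be solvable. Then every solution satisfies $\rank W(Q)\ge\rho$, and for every integer $q\ge0$,
\[
\min\{\dim\ker Q:\ W(Q)\ge0,\ \rank W(Q)\le\rho+q\}=\dim(\cN\cap\ker\Pi)+\sum_\lambda\kappa_\lambda(q).
\]
The sum runs over the distinct complex eigenvalues of $Z$, and $\kappa_\lambda(q)$ is given by \eqref{kappa} and \eqref{local}.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:param}, $\rank W(Q)=\rho+\rank\Theta$ and $\dim\ker Q=\dim(\cN\cap\ker\Pi)+\dim(\cK\cap\cM)$. Since $g(\cK)\le\nu-\dim\cK$, Lemma~\ref{lem:hautus} shows that $\cK$ occurs with some $\Theta$ of rank at most $q$ if and only if $g(\cK)\le q$. Now use \eqref{global}.
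\end{proof}

\begin{remark}
The kernel of a solution is an $A$-invariant subspace of $\cN$. The solutions with a given kernel correspond to the definite solutions for the quotient system, and the rank of the KYP matrix is the same. Thus Theorem~\ref{thm:kernel} gives the least number of unobservable states that must be factored out before a pH realization of dissipation rank at most $\rho+q$ exists. For $D+D^\top>0$ and $q=0$ it gives the largest rank of a symmetric solution of $\Psi(Q)=0$.
\end{remark}

\section{Examples and computational considerations}\label{sec:ex}
Conditions (b) and (c) and the number $\delta$ can be evaluated without solving \eqref{kyp}. Only uncontrollable or unobservable eigenvalues of $A$ have to be inspected. With $\cE'$ the coefficient of $s$ in $\cE$, the space $\cV_k(\cE,\lambda)$ consists of the vectors $v_0$ for which
\[
\cE(\lambda)v_0=0,\qquad \cE(\lambda)v_j+\cE'v_{j-1}=0,\quad j=1,\dots,k-1,
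\]
can be solved. Since $\rank\cE'=2n$, no Jordan block at $\lambda$ is larger than $2n$, and $\cV_\infty=\cV_{2n+1}$. So finitely many rank computations suffice. As Example~\ref{ex:first} shows, $\delta$ is not continuous in the data, and we make no claim about these computations in finite precision.

\begin{example}
Take a minimal system with positive real transfer function, and append states $\dot x_2=A_2x_2$ that are coupled to nothing, with $A_2$ asymptotically stable. Conditions (a)--(c) hold, because there is a block diagonal solution $Q>0$. Let $n_k(\lambda)$ and $z_k(\lambda)$ count the Jordan blocks of size at least $k$ at $\lambda$ of $A_2$ and of the even pencil of the minimal system, respectively. Then $o_k=c_k=n_k$ and $h_k=n_k+z_k$, so
\[
\delta=\max\Bigl\{0,\ \max_{\lambda\in\C_-,\,k\ge1}\bigl(n_k(\lambda)-z_k(\lambda)\bigr)\Bigr\}.
\]
If $A_2$ has distinct eigenvalues, then $\delta\le1$, however large $A_2$ is. For $D+D^\top>0$, the choice of a definite residual on the uncontrollable part made in \cite{BMX} gives $\Psi(Q)$ a rank of at least the size of $A_2$.

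Now let $m=1$, and let $G$ be the function with poles only at $-1$ and
\[
G(s)+G(-s)=\Bigl(\frac{9-s^2}{1-s^2}\Bigr)^j .
\]
Let $A_2$ be a Jordan block of size $\ell$ at $-3$. The even pencil of the minimal part has one Jordan block at $-3$, of size $j$. So the Riccati equation has a positive definite solution if and only if $j\ge\ell$. For $j=\ell-1$ the test \eqref{test} fails only at $k=\ell$. Hence no chain length can be left out of \eqref{delta}.
\end{example}

\begin{example}
The number $\delta$ is not determined by $G$ and the diagonal blocks of the Kalman decomposition. Let
\[
A=\bm{-1&1\\0&-1},\qquad B=\bm{1\\0},\qquad C=[0\ \ \alpha],\qquad D=\tfrac12,\qquad\alpha\ne0 .
\]
For every such $\alpha$ we have $G=\frac12$, and both the controllable and the unobservable subspace are spanned by the first unit vector. The matrix $H$ has the double eigenvalues $\pm1$, and $o_1(-1)=c_1(-1)=1$.

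For $\alpha\ne1$ one finds $\dim\ker(H+I)=1$. So $\delta=1$, and the dissipation ranks are $2$ and $3$. For $\alpha=1$ one finds $\dim\ker(H+I)=2$. So $\delta=0$, and rank $1$ occurs too. Indeed, $Q=\diag(2,\frac12)$ then gives $W(Q)=ww^\top$ with $w=(-2,1,1)$.
\end{example}

\section{Conclusions}
For every real system \eqref{sys} we have determined the set of dissipation ranks of its pH realizations with positive definite Hamiltonian. This set is empty unless (a)--(c) hold, and otherwise it consists of the integers from $\rho+\delta$ to $\rho+\nu$. The result refines the existence theorem of \cite{BMX}, and for $D+D^\top>0$ it decides when the Riccati equation has a positive definite solution. For stabilizable and detectable passive systems we have also found the least nullity of $Q$ for each bound on the rank.

We have not treated descriptor systems, the rank of the block $R$ in \eqref{ph} alone, or the choice of a well-conditioned realization among those of least dissipation rank.

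\end{document}
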